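# Open the Gates: When Is a Next-Token Representation Linear in Latent Concepts?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) model text as generated by discrete latent concepts, and argue that the representation of a next-token predictor is approximately affine in the log-posterior of those concepts. Their theorem and its 2026 successor rely on total variation (TV) or coverage conditions. We show that these conditions force the relevant logits to be nearly independent of the context, and that the affine law is false without them. We then prove a law that needs neither condition: the representation is linear in *gated* log-posteriors and their gates. If the context and next token determine the concepts with error probability at most $\epsilon$, and the logit range $\Delta$ satisfies $\epsilon e^{\Delta}<(1-\epsilon)^2$, the error is at most $-\log(1-\epsilon)$. A second theorem needs only a small average error probability $\bar\epsilon$, allows unbounded logits and imperfect training, and has rate $\bar\epsilon^{1/4}$. Both rates are optimal, and the threshold is sharp as $\epsilon\to0$. Beyond the threshold, interactions of order about $\Delta/\log(1/\epsilon)$ are sufficient and, in general, necessary.

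## 1 Introduction

Concepts such as tense, language and sentiment can often be read linearly from the representations of large language models (LLMs) (Park et al., 2023). One way to explain this is to treat concepts as latent variables that generate text, and to ask what next-token prediction must learn about them.

Liu et al. (2025, Theorem 3.1) do this for discrete concepts $c$ and a generative map that is only approximately invertible. They conclude that the last-layer representation of a context $x$ satisfies
$$
f(x)\approx A\,[\log p(c\mid x)]_c+b. \tag{1}
$$
Besides a standard diversity condition, they assume a TV condition and a coverage condition, and they leave relaxing the former as an open problem. To our knowledge, the strongest later result is that of Liu et al. (2026). It uses the marginal log-posteriors of individual concepts and assumes $H(c\mid x)\to0$, but it keeps a TV condition. Both results are asymptotic and assume a perfectly trained model. Appendix A discusses further work.

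*What does approximate invertibility imply about the representation once the TV and coverage conditions are removed?*

Our answer is that each latent configuration has a gate $s_c(x)\in\{0,1\}$, which opens when its posterior passes a threshold, and that
$$
f(x)\approx A\,[s_c(x)\log p(c\mid x)]_c+B\,[s_c(x)]_c. \tag{2}
$$
Eq. (1) is the form that Eq. (2) takes while the gates stay fixed.

**Contributions.** Sec. 2 sets up the model. In Sec. 3 we show that the earlier conditions cover only nearly constant representations (Proposition 3.1). We then prove Eq. (2) without them, both uniformly (Theorem 3.2) and on average for imperfectly trained models (Theorem 3.3). Neither bound depends on the number of concepts. Theorem 3.4 gives matching lower bounds. In Sec. 4 we recover the ungated law in a nondegenerate regime, determine when individual concepts suffice, and find the order of interaction needed beyond the threshold. Sec. 5 draws consequences for sparse autoencoders (SAEs). All proofs are in the appendix.

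## 2 Setup: Latent Variable Model and Gated Features

We use the model of Liu et al. (2025). A configuration $c=(c^1,\dots,c^m)$ of concepts takes $\ell$ values. It generates a context $x$ and a token $y$ from a vocabulary $\mathcal V$ according to
$$
p(c,x,y)=p(c)\,p(x\mid c)\,p(y\mid c). \tag{3}
$$
All three variables range over finite sets and have positive marginals. Conditional probabilities may vanish, and the prior has no special structure. Logarithms are natural.

A predictor has representations $f(x)\in\mathbb R^d$, output weights $g(y)\in\mathbb R^d$, and distribution $q(y\mid x)\propto\exp(f(x)^\top g(y))$. It is *exact* if $q(y\mid x)=p(y\mid x)$.

**Diversity Condition.** There are *anchor* tokens $y_0,\dots,y_d$ for which $L=[g(y_1)-g(y_0),\dots,g(y_d)-g(y_0)]$ is invertible.

As in the earlier work, we assume this throughout. It gives
$$
L^\top f(x)=\Lambda(x):=\Big[\log\frac{q(y_j\mid x)}{q(y_0\mid x)}\Big]_{j=1}^d. \tag{4}
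$$
We measure errors in the norm $\|v\|_L=\|L^\top v\|_\infty$, which is invariant under linear reparametrization of the predictor.

**Definition 2.1 (Invertibility error).** For a pair $(x,y)$ of positive probability, let
$$
w_c(x,y)=p(c\mid x,y)=\frac{p(c\mid x)\,p(y\mid c)}{p(y\mid x)}. \tag{5}
$$
Let $c^*(x,y)$ maximize $w_c(x,y)$. Put $\epsilon(x,y)=1-w_{c^*}(x,y)$ and $\bar\epsilon=\mathbb E\,\epsilon(x,y)$.

Our uniform results apply to any set $\mathcal X$ of contexts and any set $\mathcal Y$ of tokens containing the anchors. Unless they are specified, these sets contain all contexts and all tokens.

**Definition 2.2 (Uniform error and logit range).** We write $\epsilon$ for an upper bound on $\epsilon(x,y)$ over $\mathcal X\times\mathcal Y$, and
$$
\Delta=\max_{x,x'\in\mathcal X,\ y,y'\in\mathcal Y}\ (f(x)-f(x'))^\top(g(y)-g(y')).
$$

**Definition 2.3 (Gating).** Let $u_c(x)=p(c\mid x)/p(\mathcal Y\mid x)$, which is the posterior itself when $\mathcal Y=\mathcal V$. A *gating* assigns to each $c$ a threshold $\theta_c\in(0,\infty]$ and a token set $Y_c\subseteq\{y:p(y\mid c)>0\}$. It defines
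$$
s_c(x)=\mathbf 1[u_c(x)\ge\theta_c],\qquad z_c(x)=s_c(x)\log p(c\mid x),
$$
$$
a_c(y)=\mathbf 1[y\in Y_c],\qquad b_c(y)=a_c(y)\log p(y\mid c),
$$
with $0\log0=0$. Its *score* is $G(x,y)=a(y)^\top z(x)+b(y)^\top s(x)$. Its matrices $A,B\in\mathbb R^{d\times\ell}$ are defined by
$$
(L^\top A)_{jc}=a_c(y_j)-a_c(y_0),\qquad (L^\top B)_{jc}=b_c(y_j)-b_c(y_0).
$$

It follows that
$$
L^\top\big(Az(x)+Bs(x)\big)=[G(x,y_j)-G(x,y_0)]_{j=1}^d. \tag{6}
$$

Finally, a function of $x$ has *order $k$* if it is a sum of arbitrary functions, each depending on at most $k$ of the numbers $u_c(x)$. Every affine function of $(z,s)$ has order one.

## 3 Theory: Linearity Without the TV and Coverage Conditions

We first recall the two conditions of Liu et al. (2025).

**TV Condition.** For each anchor, $\mathrm{TV}(p(c\mid y_j),p(c\mid y_0))=o(1/|\log\epsilon|)$.

**Coverage Condition.** For each anchor, each $x\in\mathcal X$ and each $c$, we have $|\log w_c(x,y_j)-\log w_c(x,y_0)|\le\delta$, the logarithms being finite.

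Their approximation is stated in the limit $\epsilon,\delta\to0$. In that limit, either condition makes the representation constant.

**Proposition 3.1 (Collapse).** *Let the predictor be exact.*

*(a) Under the Coverage Condition alone, some vector $b$ satisfies $\|f(x)-b\|_L\le\delta$ for all $x\in\mathcal X$. If $\mathcal Y$ is the set of anchors, then $\Delta\le4\delta$.*

*(b) With $\beta_j=\log(p(y_j)/p(y_0))$,*
$$
\mathbb E_{p(x\mid y_0)}\big|e^{\Lambda_j(x)-\beta_j}-1\big|\le2\,\mathrm{TV}\big(p(c\mid y_j),p(c\mid y_0)\big).
$$

Thus coverage alone gives Eq. (1) with $A=0$. The TV condition of either earlier paper makes $\Lambda(x)$ constant in probability under $p(x\mid y_0)$. We read Eq. (1) as asserting that *some* $A$ and $b$ exist, because the particular matrix given by Liu et al. (2025) can fail under their hypotheses (Remark C.1).

Our first theorem lets the representation vary.

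**Theorem 3.2 (Uniform gated law).** *Let the predictor be exact, and suppose that*
$$
\epsilon\,e^{\Delta}<(1-\epsilon)^2. \tag{7}
$$
*Then there is a gating such that, for all $x\in\mathcal X$,*
$$
\|f(x)-Az(x)-Bs(x)\|_L\le-\log(1-\epsilon).
$$
*In particular, if $\epsilon=0$, then $f(x)=Az(x)+Bs(x)$ with no further condition.*

By Proposition 3.1(a), the hypotheses of Liu et al. (2025) imply (7) on the anchors once $\epsilon$ and $\delta$ are small. Those hypotheses force $\Delta\to0$, whereas (7) allows $\Delta$ to grow like $\log(1/\epsilon)$. Both terms are needed. If $x$ determines $c$, then $z=0$. If $y$ determines $c$ and all posteriors are positive, then $s$ is constant.

The second theorem removes exactness, the uniform bound on $\epsilon(x,y)$, and condition (7). Define
$$
\kappa=\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big),\qquad
\chi=\mathbb E_{p(x,y)}\frac{p(y\mid x)}{p(y)}.
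$$
Here $\kappa$ is the excess cross-entropy, and $\chi-1$ is the $\chi^2$-information between context and token. We always have $1\le\chi\le|\mathcal V|$, since $\chi=\sum_{x,y}p(x\mid y)p(y\mid x)$.

**Theorem 3.3 (Average gated law).** *For every model (3) there is a gating, with $\mathcal Y=\mathcal V$, such that every predictor satisfies*
$$
\mathbb E_{p(x,y)}\min\{1,|\log q(y\mid x)-G(x,y)|\}\le4(\chi\bar\epsilon)^{1/4}+3\sqrt\kappa. \tag{8}
$$
*Moreover, with $\gamma(x)=\min_{0\le j\le d}p(y_j\mid x)$,*
$$
\mathbb E_x\big[\gamma(x)\min\{1,\|f(x)-Az(x)-Bs(x)\|_L\}\big]\le4(\chi\bar\epsilon)^{1/4}+3\sqrt\kappa. \tag{9}
$$

Eq. (8) does not use the Diversity Condition. Since $1-\max_c w_c\le-\log\max_c w_c\le-\sum_cw_c\log w_c$, we have
$$
\bar\epsilon\le H(c\mid x,y)\le H(c\mid x).
$$
For an exact predictor on a fixed vocabulary, the bound therefore vanishes under the invertibility assumption of either earlier paper, with no TV or coverage condition.

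The next theorem shows that the gates, both rates and the threshold are all necessary.

**Theorem 3.4 (Optimality).** *Each of the following is attained by exact predictors, with $\mathcal X$ and $\mathcal Y$ containing all contexts and all tokens.*

*(a) (Gates.) There are models with one binary concept and four equiprobable contexts such that $\epsilon\to0$, $H(c\mid x)\to0$, $\Delta\le2$ and $\|f(x)\|_L\le1$, but*
$$
\inf_{A,b}\max_x\|f(x)-A[\log p(c\mid x)]_c-b\|_L\to1.
$$

*(b) (Uniform rate.) For each $\epsilon\in(0,1/5]$ there is a model with $\Delta\le1$, hence satisfying (7), in which every function of order one misses $f$ by at least $\epsilon/12$ at some context.*

*(c) (Threshold.) For each $\epsilon\in(0,1/4]$ and $\alpha>0$ there is a model with $\epsilon e^\Delta\le e^\alpha/(1-\epsilon)$ in which every function of order one misses $f$ by at least $\alpha/8$ at some context.*

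*(d) (Average rate.) There are a constant $C_0>0$ and models with $\chi\le9$ and $0<\bar\epsilon\to0$ with the following property. For all thresholds, all vectors $a(y),b(y)\in\mathbb R^\ell$ and all offsets $\nu(x),\beta(y)$,*
$$
\mathbb E\min\big\{1,\big|\log p(y\mid x)-\nu(x)-\beta(y)-a(y)^\top z(x)-b(y)^\top s(x)\big|\big\}\ge C_0\,\bar\epsilon^{1/4}.
$$

In (a), the best ungated affine map is asymptotically no better than the zero map. With one concept the joint and marginal posteriors coincide, so this also applies to the form used by Liu et al. (2026). By (c), the limiting constant $1$ on the right of (7) cannot be increased.

## 4 Theory → Insights: The Scope of the Linear Hypothesis

### 4.1 Recovering the Ungated Law

Eq. (1) holds in its original form when the posterior makes no large jumps.

**Proposition 4.1 (Ungated law).** *Let the predictor be exact, let $0<\epsilon<1/2$, and let all $p(c\mid x)$ be positive on $\mathcal X$. Suppose any two contexts in $\mathcal X$ are joined by a chain in $\mathcal X$ such that, at each step, every log-odds $\log(p(c\mid x)/p(c'\mid x))$ changes by less than $2\log\frac{1-\epsilon}{\epsilon}$. Then some $A$ and $b$ satisfy*
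$$
\|f(x)-A[\log p(c\mid x)]_c-b\|_L\le-\log(1-\epsilon)\qquad(x\in\mathcal X).
$$

This needs no TV condition, coverage condition or bound on $\Delta$. The representation can vary widely, for example when $y$ is a slightly noisy copy of $c$.

### 4.2 Individual Concepts

Liu et al. (2026) seek features of the individual concepts $c^k$ when $H(c\mid x)\to0$. Without their TV condition, whether this is possible depends on the emission $p(y\mid c)$. Call a positive emission *additive* if, for all tokens $y,y'$, the function $c\mapsto\log(p(y\mid c)/p(y'\mid c))$ is a sum of functions of single concepts.

**Proposition 4.2 (Individual concepts).** *Fix a positive emission, and let $K=\max_{y,c,c'}p(y\mid c)/p(y\mid c')$.*

*(a) If the emission is additive, then every exact predictor admits vectors $B_{k,v}$ such that*
$$
\Big\|f(x)-\sum_{k,v}\mathbf 1[p(c^k=v\mid x)>\tfrac12]\,B_{k,v}\Big\|_L\le2K\epsilon_x
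$$
*whenever $\epsilon_x:=1-\max_cp(c\mid x)<1/2$.*

*(b) Otherwise, there are models with this emission and $H(c\mid x)\to0$ in which an exact predictor stays at a uniform distance bounded away from zero from every function $\sum_k\varphi_k([p(c^k=v\mid x)]_v)$.*

### 4.3 Beyond the Threshold

When the logit range exceeds $\log(1/\epsilon)$, configurations begin to interact. Each further multiple of $\log(1/\epsilon)$ costs one order of interaction.

**Theorem 4.3 (Interaction order).** *Let $k\ge1$.*

*(a) If the predictor is exact, $0<\epsilon<1/2$ and $\Delta<k\log\frac{1-\epsilon}{\epsilon}$, then some function $F$ of order $k$ satisfies $\|f(x)-F(x)\|_L\le-\log(1-\epsilon)$ on $\mathcal X$.*

*(b) For each $\epsilon\in(0,1/4]$ and $\alpha>0$ there is a model with an exact predictor such that*
$$
\Delta\le k\log(1/\epsilon)+\alpha-\log(1-\epsilon),
$$
*and every function of order $k$ misses $f$ by at least $\alpha/2^{k+2}$ at some context.*

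## 5 Theory → Practice: A Target for Sparse Autoencoders

Theorem 3.2 supplies a dictionary with two atoms per configuration. A column of $B$ records that the configuration is present, and a column of $A$ records its log-posterior once it is present. The code has the following structure.

**Corollary 5.1.** *In Theorem 3.2 with $\mathcal Y=\mathcal V$, the gating can be chosen so that, for every $x\in\mathcal X$:*

*(a) the sets $Y_c$ of the open gates partition $\mathcal V$;*

*(b) the closed gates carry total posterior mass at most $\epsilon$;*

*(c) a closed gate with a finite threshold satisfies $p(c\mid x)\le\theta_c\,\epsilon e^\Delta/(1-\epsilon)$.*

By (a), the code is sparse when the token sets are large. By (c), there is a gap below each threshold, as in JumpReLU activations (Rajamanoharan et al., 2024). Liu et al. (2025) propose evaluating SAE features by their correlation with log-posteriors. Our results suggest using $(s_c,z_c)$ as the target instead. In the example for Theorem 3.4(a), a log-posterior changes by an unbounded amount while the representation barely moves.

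## 6 Conclusion

Approximate invertibility makes a next-token representation linear in gated log-posteriors and their gates. The law needs no TV or coverage condition, survives imperfect training, and has optimal uniform and average rates. The uniform version holds up to the threshold $\Delta\approx\log(1/\epsilon)$, beyond which interactions can be unavoidable.

# Appendix

## A Related Work

**Linear Representations in LLMs.** The model (3), the error $\epsilon(x,y)$ and the idea of relating $f$ to log-posteriors come from Liu et al. (2025). The diversity argument in Eq. (4) is standard. Roeder et al. (2021), Marconato et al. (2025) and Nielsen et al. (2026) develop it to compare two predictors. Jiang et al. (2024) obtain linear concept directions in a different latent model, using the softmax loss and the implicit bias of gradient descent. Wang (2026) relates token embeddings to Hellinger distances between context distributions. Downstream errors of order $\sqrt\kappa$ appear in Saunshi et al. (2021).

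**Mixtures and Rectangles.** A mixture of exponential families with disjoint supports is again an exponential family (see Montúfar et al., 2011). The case $\epsilon=0$ of Theorem 3.2 is essentially this observation. Our contribution concerns overlapping supports, where the rectangles have to be constructed and may fail to exist. Replacing a sum of rank-one terms by their maximum is the basis of subtropical factorization (Karaev et al., 2018). The exchange test for rectangles is standard in communication complexity (Kushilevitz and Nisan, 1997), and $\Delta$ is the projective diameter of Birkhoff (1957). In Proposition 4.1, tokens turn out to act like the anchor words of topic models (Arora et al., 2012).

**Sparse Autoencoders.** Rajamanoharan et al. (2024) use thresholded features as an architectural choice. Peng et al. (2026) take a sparse linear code as a hypothesis. Here a thresholded code is derived from the generative model.

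## B Limitations

Like the theorems they improve, our results describe the last layer in terms of a given latent model. They do not show that this model is unique, or that $[A\ B]$ is injective. Except in Proposition 4.2, features are indexed by full configurations. Condition (7) is demanding for models with a wide logit range. Theorem 3.3 avoids it, but is informative only when $\chi\bar\epsilon$ and $\kappa$ are small, and Eq. (9) discounts contexts in which an anchor is unlikely. The examples for Theorem 3.4(d) have growing vocabularies, so we do not claim that the exponent $1/4$ is optimal for a fixed vocabulary. We report no experiments.

## C Proof of Proposition 3.1

(a) Fix any configuration $c$. By Eq. (5),
$$
\log w_c(x,y_j)-\log w_c(x,y_0)=\log\frac{p(y_j\mid c)}{p(y_0\mid c)}-\Lambda_j(x).
$$
Define $b$ by letting $(L^\top b)_j$ be the first term on the right. Then $\|f(x)-b\|_L\le\delta$. With $\Lambda_0=0$, we also get
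$$
(f(x)-f(x'))^\top(g(y_i)-g(y_j))=[\Lambda_i(x)-\Lambda_i(x')]-[\Lambda_j(x)-\Lambda_j(x')]\le4\delta.
$$

(b) Since $p(x\mid y)=\sum_cp(x\mid c)p(c\mid y)$,
$$
\sum_x|p(x\mid y_j)-p(x\mid y_0)|\le\sum_c|p(c\mid y_j)-p(c\mid y_0)|.
$$
Bayes' rule gives $p(x\mid y_j)/p(x\mid y_0)=e^{\Lambda_j(x)-\beta_j}$, which proves the claim. ∎

**Convention for examples.** Any choice of $p(x)$, $p(c\mid x)$ and $p(y\mid c)$ defines a model (3). If every $p(y\mid x)$ is positive, take $d=|\mathcal V|-1$, $g(y_0)=0$, $g(y_j)=e_j$ and $f_j(x)=\log(p(y_j\mid x)/p(y_0\mid x))$. This predictor is exact and has $L=I$. All our examples use it.

**Remark C.1.** Liu et al. (2025) specify
$$
(L^\top A)_{jc}=p(c\mid y_j)-p(c\mid y_0),
$$
and take $(L^\top b)_j$ to be the difference of $\mathbb E_{p(c\mid y)}\log p(y\mid c)$ between $y_j$ and $y_0$. Their proof treats every non-dominant log-posterior as comparable to $\log\epsilon$, which their hypotheses do not ensure.

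For example, take three equiprobable contexts whose posteriors are the cyclic shifts of $(1-\eta-\eta',\eta,\eta')$, where $\eta'=e^{-1/\eta^2}$. Use two tokens, with $[p(y_1\mid c)]_c=(\frac12+\eta,\frac12,\frac12-\eta)$. As $\eta\to0$, we have $\epsilon(x,y)\sim\eta$, $\delta=O(\eta)$ and $\mathrm{TV}=4\eta/3$, so all their conditions hold. Both $f$ and $b$ are $O(\eta)$. However, $A=\frac{4\eta}{3}(1,0,-1)$, so $A[\log p(c\mid x)]_c\sim4/(3\eta)$ at the first context.

## D Proof of Theorem 3.2 and Corollary 5.1

Condition (7) implies $\epsilon<1/2$. On $\mathcal X\times\mathcal Y$, the mode $c^*$ is therefore unique. It has $w_{c^*}\ge1-\epsilon$, and every other $c$ has $w_c\le\epsilon$. By exactness,
$$
e^{-\Delta}\le\frac{p(y\mid x)\,p(y'\mid x')}{p(y'\mid x)\,p(y\mid x')}\le e^\Delta. \tag{10}
$$
Let $P(y\mid x)=p(y\mid x)/p(\mathcal Y\mid x)$. Clearing the denominator in the upper bound and summing over $y'\in\mathcal Y$ gives
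$$
P(y\mid x)\le e^\Delta P(y\mid x')\qquad(x,x'\in\mathcal X,\ y\in\mathcal Y). \tag{11}
$$

**Step 1: Each configuration is the mode on a rectangle.** Let $R_c=\{(x,y)\in\mathcal X\times\mathcal Y:c^*(x,y)=c\}$, and take $(x,y),(x',y')\in R_c$. By Eqs. (5), (10) and (7),
$$
w_c(x,y')\,w_c(x',y)=w_c(x,y)\,w_c(x',y')\,\frac{p(y\mid x)\,p(y'\mid x')}{p(y'\mid x)\,p(y\mid x')}\ge(1-\epsilon)^2e^{-\Delta}>\epsilon.
$$
Both factors on the left are at most $1$, so both exceed $\epsilon$. Hence $(x,y')$ and $(x',y)$ lie in $R_c$. It follows that $R_c=X_c\times Y_c$, where $X_c$ and $Y_c$ are its projections. Note that $p(y\mid c)>0$ on $Y_c$.

**Step 2: A threshold detects $X_c$.** If $R_c$ is empty, put $\theta_c=\infty$. Otherwise let $x$ minimize $u_c$ on $X_c$, put $\theta_c=u_c(x)>0$, and fix $y\in Y_c$. For $x'\in\mathcal X\setminus X_c$, Eqs. (5) and (11) give
$$
u_c(x')\,p(y\mid c)\le\epsilon P(y\mid x')\le\epsilon e^\Delta P(y\mid x)\le\frac{\epsilon e^\Delta}{1-\epsilon}\,\theta_c\,p(y\mid c). \tag{12}
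$$
The fraction is less than $1$. Thus $s_c(x')=\mathbf 1[x'\in X_c]$ for every $x'\in\mathcal X$.

**Step 3: The error.** The rectangles partition $\mathcal X\times\mathcal Y$, so only $c^*(x,y)$ contributes to $G(x,y)$. By Eq. (5),
$$
G(x,y)=\log p(c^*\mid x)+\log p(y\mid c^*)=\log p(y\mid x)+\log(1-\epsilon(x,y)). \tag{13}
$$
By Eqs. (4) and (6), each coordinate of $L^\top(f-Az-Bs)$ is a difference of two numbers in $[0,-\log(1-\epsilon)]$. This proves the theorem.

For the corollary, (a) follows from the partition, and (c) is Eq. (12). The gate of $c^*(x,y)$ is always open at $x$, so
$$
\sum_{c:\,s_c(x)=0}p(c\mid x)=\sum_yp(y\mid x)\sum_{c:\,s_c(x)=0}w_c(x,y)\le\epsilon,
$$
which is (b). ∎

## E Proof of Theorem 3.3

Put $U_c(x)=p(c\mid x)$, $V_c(y)=p(y\mid c)/p(y)$ and $\lambda(x,y)=p(y\mid x)/p(y)$. On pairs of positive probability, $U_cV_c=w_c\lambda$. Let $\mathbb P_c$ be the law of $(x,y)$ given $c$. Under $\mathbb P_c$, the variables $U_c$ and $V_c$ are independent and positive. Fix $\tau>0$, to be chosen later.

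**Step 1: The gating.** Let $m_c=\mathbb P_c(U_cV_c<\tau)$. Let $\theta_c$ be the smallest value in the $\mathbb P_c$-support of $U_c$ for which $\mathbb P_c(U_c\le\theta_c)\ge\sqrt{m_c}$. Put $Y_c=\{y:V_c(y)\ge\tau/\theta_c\}$.

Minimality gives $\mathbb P_c(U_c<\theta_c)\le\sqrt{m_c}$. Independence gives
$$
\mathbb P_c(U_c\le\theta_c)\;\mathbb P_c(y\notin Y_c)\le m_c.
$$
The first factor is positive and at least $\sqrt{m_c}$, so $\mathbb P_c(y\notin Y_c)\le\sqrt{m_c}$.

Say that $c$ *covers* $(x,y)$ if $s_c(x)=1$ and $y\in Y_c$.

**Step 2: The true configuration usually covers the pair.** Draw $(c,x,y)$ from $p$. By Step 1 and Jensen's inequality, the probability that $c$ does not cover $(x,y)$ is at most
$$
2\sum_cp(c)\sqrt{m_c}\le2\sqrt{\mathbb P(w_c\lambda<\tau)}\le2\sqrt{\mathbb P(w_c<\tfrac12)+\mathbb P(\lambda<2\tau)}.
$$
Given $(x,y)$, the event $w_c<1/2$ has probability at most $\epsilon(x,y)$ if $\epsilon(x,y)\le1/2$, and at most $1<2\epsilon(x,y)$ otherwise. Also,
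$$
\mathbb P(\lambda<2\tau)=\sum_{x,y}p(x)p(y)\,\lambda\,\mathbf 1[\lambda<2\tau]\le2\tau.
$$
The failure probability is therefore at most $2\sqrt{2\bar\epsilon+2\tau}$.

**Step 3: Usually only the mode can cover the pair.** If some $c'\ne c^*(x,y)$ covers $(x,y)$, then
$$
\epsilon(x,y)\lambda\ge w_{c'}\lambda=U_{c'}V_{c'}\ge\tau.
$$
By the Markov and Cauchy–Schwarz inequalities, this has probability at most
$$
\mathbb E\sqrt{\epsilon(x,y)\lambda/\tau}\le\sqrt{\chi\bar\epsilon/\tau}.
$$

**Step 4: Balancing.** Outside these two events, $c^*(x,y)$ covers $(x,y)$ and no other configuration does, so Eq. (13) holds. Since $\min\{1,-\log(1-t)\}\le2t$ on $[0,1)$,
$$
E:=\mathbb E\min\{1,|\log p(y\mid x)-G(x,y)|\}\le2\sqrt{2\bar\epsilon+2\tau}+\sqrt{\chi\bar\epsilon/\tau}+2\bar\epsilon.
$$
Let $\zeta=\chi\bar\epsilon$. We choose $\tau$ so that $E\le4\zeta^{1/4}$.

- If $\zeta\ge4^{-4}$, any $\tau$ works.
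- If $\zeta=0$, take $\tau$ below every positive value of $U_cV_c$. Then every $m_c$ vanishes, both events are null, and $E=0$.
- Otherwise take $\tau=\sqrt\zeta/4$. Since $\bar\epsilon\le\zeta\le\sqrt\zeta/16$, we get $E\le(\sqrt{5/2}+2+1/32)\,\zeta^{1/4}<4\zeta^{1/4}$.

**Step 5: Imperfect training.** Write $r=q(y\mid x)/p(y\mid x)$. Using $(\log r)_+\le(r-1)_+$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$,
$$
\mathbb E|\log r|=\kappa+2\,\mathbb E(\log r)_+\le\kappa+\sqrt{2\kappa}.
$$
This is at most $3\sqrt\kappa$ when $\kappa\le1$, and Eq. (8) is trivial when $\kappa>1$. Subadditivity of $t\mapsto\min\{1,t\}$ now gives Eq. (8).

Finally, put $D=\log q-G$. By Eqs. (4) and (6), $\|f-Az-Bs\|_L\le\sum_{j=0}^d|D(x,y_j)|$. Hence
$$
\gamma(x)\min\{1,\|f-Az-Bs\|_L\}\le\sum_{j=0}^dp(y_j\mid x)\min\{1,|D(x,y_j)|\}.
$$
Averaging over $x$ gives Eq. (9). ∎

## F Proof of Theorem 3.4

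### F.1 Part (a)

Let $c\in\{+,-\}$. The contexts are $t\in\{\pm T,\pm T^2\}$, with $p(+\mid t)=1/(1+e^{-t})$ and $T\to\infty$. There are two tokens, with $p(y_1\mid+)=p(y_0\mid-)=e/(1+e)$. Then
$$
f(t)=\log\frac{e^{t+1}+1}{e^t+e}.
$$
This function is odd, satisfies $|f|<1$, and tends to $1$ as $t\to\infty$. In particular $\Delta\le2$. The log-odds of $c$ are $t$ given the context, and $t\pm1$ given the context and token. Hence $H(c\mid x)\to0$, and we may take $\epsilon=e^{1-T}$.

Suppose $h(t)=A_+\log p(+\mid t)+A_-\log p(-\mid t)+b$ has maximum error $r$. Its odd part is $\mu t$, where $\mu=(A_+-A_-)/2$. Thus $|f(t)-\mu t|\le r$ for $t=T$ and $t=T^2$. The second inequality gives $|\mu|T\le(1+r)/T$, and the first then gives
$$
r\ge\frac{Tf(T)-1}{T+1}\to1.
$$
The zero map has error less than $1$, so the infimum tends to $1$. ∎

### F.2 Parts (b) and (c)

For a function $h$ on $\{0,1\}^n$, let $\partial h=\sum_\xi(-1)^{\xi_1+\dots+\xi_n}h(\xi)$ be its usual mixed difference.

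**Lemma F.1.** *Let $n\ge2$. Let $t_1,\dots,t_n:\{0,1\}\to[0,\infty)$ be nonzero functions with $t_1>0$, and put $S(\xi)=\sum_it_i(\xi_i)$. For each $D>\log(\max S/\min S)$ there is a model with an exact predictor such that*
$$
\Delta\le D,\qquad\max_{x,y}\epsilon(x,y)=\max_\xi\Big(1-\frac{\max_it_i(\xi_i)}{S(\xi)}\Big),
$$
*and every function of order $n-1$ misses $f$ by at least $2^{-n}|\partial\log S|$ at some context.*

*Proof.* Use equiprobable contexts $\xi\in\{0,1\}^n$ and configurations $1,\dots,n,1',\dots,n'$. For small $\sigma>0$, set
$$
p(i\mid\xi)=\sigma t_i(\xi_i),\qquad p(i'\mid\xi)=1/n-\sigma t_i(\xi_i).
$$
Configuration $i$ always emits $y_0$, and $i'$ always emits $y_i$. Only $y_0$ leaves the configuration uncertain, which gives the formula for $\epsilon(x,y)$. We have $p(y_0\mid\xi)=\sigma S(\xi)$, while $p(y_i\mid\xi)\to1/n$ as $\sigma\to0$. Hence $\Delta\to\log(\max S/\min S)$, and $\Delta\le D$ for small $\sigma$.

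Each posterior depends on one bit, so $\partial$ annihilates every function of order $n-1$. It also annihilates $\log p(y_1\mid\xi)$, so $\partial f_1=-\partial\log S$. The claim follows from $|\partial h|\le2^n\max|h|$. ∎

For (b), take $n=2$, let $t_1$ take the values $1,2$, and let $t_2$ take the values $0,\epsilon$. The invertibility error is at most $\epsilon$, and $\log(\max S/\min S)=\log(2+\epsilon)<1$. Moreover,
$$
|\partial\log S|=\log\frac{1+\epsilon}{1+\epsilon/2}\ge\frac{\epsilon/2}{1+\epsilon}\ge\frac\epsilon3.
$$
The lemma gives the bound $\epsilon/12$.

Part (c) is the case $k=1$ of Theorem 4.3(b), proved in Appendix H. ∎

### F.3 Part (d)

**The model.** Let $n\ge8$ be a large integer. The index $i$ ranges over $1,\dots,n^2$, and $r$ ranges over $\{1/8,\dots,7/8\}$. The configurations are $\mathsf a,\mathsf a',\mathsf o,\mathsf h$ and the $\mathsf d_i$. The tokens are $y_0,y',y''$ and the $y_i$.

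| Context | Probability | Nonzero posteriors |
|---|---|---|
| $(0,r)$ | $1/21$ | $\mathsf a:r,\quad\mathsf a':1-r$ |
| $(i,r)$ | $1/(21n^2)$ | $\mathsf a:r/n,\quad\mathsf a':(1-r)/n,\quad\mathsf d_i:1/n,\quad\mathsf o:1-2/n$ |
| $\star$ | $1/3$ | $\mathsf h:1$ |

Configuration $\mathsf a$ emits $y_0$ with probability $1-1/n$, and each $y_i$ with probability $n^{-3}$. Configuration $\mathsf h$ emits a uniformly random $y_i$. Configurations $\mathsf a'$, $\mathsf o$ and $\mathsf d_i$ emit $y'$, $y''$ and $y_i$, respectively.

The only pairs with two possible configurations are $((i,r),y_i)$. There $\mathsf d_i$ contributes $1/n$ to $p(y_i\mid x)$, and $\mathsf a$ contributes $r/n^4$. Thus $\bar\epsilon=n^{-4}/6$.

In the sum $\chi=\sum_y\sum_xp(x\mid y)p(y\mid x)$, each of $y_0,y',y''$ contributes at most $1$. For $y_i$, we have $p(y_i)\ge1/(3n^2)$. The contexts $(i,r)$ have total mass $1/(3n^2)$ and satisfy $p(y_i\mid x)\le2/n$, so they contribute at most $4/n^2$. All other contexts satisfy $p(y_i\mid x)\le1/n^2$, so together they contribute at most $1/n^2$. Hence $\chi\le8$.

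The true log-odds $\Gamma_i(x)=\log(p(y_i\mid x)/p(y_0\mid x))$, as functions of $r$, are
$$
\Gamma_i(0,r)=\text{const},\qquad\Gamma_i(i,r)=-\log r+\log(1+r/n^3)+\text{const}. \tag{14}
$$
Each pair $((0,r),y_0)$ has probability at least $1/336$. Each pair $((0,r),y_i)$, $((i,r),y_0)$ or $((i,r),y_i)$ has probability at least $1/(336n^3)$.

**A test functional.** Let $I$ be any three consecutive values of $r$. The points $(\log r,\log(1-r))$ lie on a strictly concave curve, so the functions $1$, $\log r$ and $\log(1-r)$ are linearly independent on $I$. Let $\Phi_I$ be the linear functional on $\mathbb R^I$ that extracts the coefficient of $\log r$. There are only five choices of $I$, so $|\Phi_I(v)|\le C\|v\|_\infty$ for an absolute constant $C\ge1$.

**Making the predictor exact.** Mix each emission with a small amount of the uniform distribution on tokens. This makes every $p(y\mid x)$ positive and leaves $p(c\mid x)$ unchanged. The quantities above vary continuously, including $\bar\epsilon=1-\sum_{x,y}\max_cp(c,x,y)$. For large $n$ and a sufficiently small perturbation, we therefore have $0<\bar\epsilon\le n^{-4}$ and $\chi\le9$, and the probability bounds hold with $400$ in place of $336$. By Eq. (14), we may also assume that
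$$
|\Phi_I(\Gamma_i(0,\cdot))|\le\tfrac18,\qquad|\Phi_I(\Gamma_i(i,\cdot))+1|\le\tfrac18\qquad\text{for all }i,I. \tag{15}
$$

**The lower bound.** Fix any thresholds, coefficients and offsets. The values $r/n$ all lie below the values $r$. So, counting the families $(0,r)$ and $(i,r)$ together, the gate of $\mathsf a$ switches between at most one pair of consecutive values of $r$. The same holds for $\mathsf a'$. The seven values thus split into at most three runs, one of which contains a triple $I$.

On $I$, both gates are constant within each family. Let $\sigma_0$ and $\sigma_1$ be the values of the gate of $\mathsf a$ on $(0,r)$ and $(i,r)$, respectively. Then $\sigma_1\le\sigma_0$. The features of configurations other than $\mathsf a$ and $\mathsf a'$ do not depend on $r$.

Let $\widehat\Gamma_i(x)$ be the difference of the approximating expression between $y_i$ and $y_0$. The offset $\nu(x)$ cancels. With $\mu_i=a_{\mathsf a}(y_i)-a_{\mathsf a}(y_0)$,
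$$
\Phi_I(\widehat\Gamma_i(0,\cdot))=\mu_i\sigma_0,\qquad\Phi_I(\widehat\Gamma_i(i,\cdot))=\mu_i\sigma_1.
$$
Suppose the error is at most $1/(8C)$ on all twelve pairs in $\{(0,r),(i,r):r\in I\}\times\{y_0,y_i\}$. Then Eq. (15) gives $|\mu_i\sigma_0|\le3/8$ and $|\mu_i\sigma_1|\ge5/8$. This contradicts $\sigma_1\le\sigma_0$.

For each $i$, one of the twelve pairs therefore has error greater than $1/(8C)$. Either some such pair has the form $((0,r),y_0)$, or we obtain $n^2$ distinct pairs, each of probability at least $1/(400n^3)$. In both cases their total probability is at least $1/(400n)$. The expected truncated error is thus at least
$$
\frac1{3200\,Cn}\ge\frac{\bar\epsilon^{1/4}}{3200\,C}.\qquad∎
$$

## G Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Suppose $c=c^*(x,y)$ and $c'=c^*(x',y)$ differ. Then $p(y\mid c)$ and $p(y\mid c')$ are positive. The ratio $w_c/w_{c'}$ is at least $(1-\epsilon)/\epsilon$ at $(x,y)$, and at most $\epsilon/(1-\epsilon)$ at $(x',y)$. By Eq. (5), the log-odds of $c$ against $c'$ change by at least $2\log\frac{1-\epsilon}{\epsilon}$ between $x$ and $x'$.

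The mode is therefore constant along chains, so $c^*(x,y)=c(y)$ on $\mathcal X$. By Eq. (5),
$$
\log p(y\mid x)=\log p(c(y)\mid x)+\log p(y\mid c(y))-\log(1-\epsilon(x,y)).
$$
Subtract the equation for $y_0$ from that for $y_j$, and apply Eq. (4). ∎

**Proposition 4.2.** Let $F(c)=[\log(p(y_j\mid c)/p(y_0\mid c))]_j$.

(a) Write $F(c)=\sum_kF_k(c^k)$, and put $B_{k,v}=L^{-\top}F_k(v)$. Let $\hat c$ be the mode of $p(c\mid x)$. Since $\epsilon_x<1/2$, the sum in the statement equals $L^{-\top}F(\hat c)$. For every $y$,
$$
1-\epsilon_x\le\frac{p(y\mid x)}{p(y\mid\hat c)}\le1-\epsilon_x+K\epsilon_x.
$$
Hence $\|\Lambda(x)-F(\hat c)\|_\infty\le\log(1+K\epsilon_x/(1-\epsilon_x))\le2K\epsilon_x$.

(b) Use the predictor of Appendix C, for which every token is an anchor. Then $F$ is not a sum of functions of single concepts. Let $c$ be uniform, and obtain $x$ by resampling each coordinate of $c$ uniformly, independently with probability $\sigma$. The marginal posterior of $c^k$ depends only on $x^k$, so every candidate function is additive in the coordinates of $x$. As $\sigma\to0$, we have $H(c\mid x)\to0$ and $f(x)\to F(x)$. The additive functions form a closed subspace that does not contain $F$, so the distance stays bounded away from zero. ∎

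## H Proof of Theorem 4.3

(a) Fix $y\in\mathcal Y$, and let $P$ be as in Appendix D. Eq. (11) remains valid, since its proof does not use (7). Define
$$
v_c(x)=u_c(x)\,p(y\mid c),\qquad M=\max_{x\in\mathcal X}P(y\mid x),\qquad\eta=\frac\epsilon{1-\epsilon},\qquad\tau_j=(1-\epsilon)M\eta^j.
$$
Write $v^*=v_{c^*(x,y)}(x)=(1-\epsilon(x,y))P(y\mid x)$. By Eq. (11) and the hypothesis on $\Delta$,
$$
v^*\ge(1-\epsilon)Me^{-\Delta}>\tau_k.
$$
Every $c\ne c^*$ satisfies $v_c\le\epsilon P(y\mid x)\le\min\{\tau_1,\eta v^*\}$.

Let $N_j=\sum_c\mathbf 1[v_c>\tau_j]$, and let $J\in\{1,\dots,k\}$ be the least index with $v^*>\tau_J$. Then $N_j=0$ for $1\le j<J$. Also $N_J=1$, because every $c\ne c^*$ has $v_c\le\tau_1$ and, if $J>1$, has $v_c\le\eta v^*\le\eta\tau_{J-1}=\tau_J$. Therefore
$$
\log v^*=\sum_{j=1}^k\Big(\prod_{1\le i<j}(1-N_i)\Big)\sum_c\mathbf 1[v_c>\tau_j]\log v_c.
$$
Indeed, for $j<J$ the inner sum vanishes, and for $j>J$ the product contains the factor $1-N_J=0$.

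After expansion, each term is a product of at most $k$ functions of single coordinates $u_c(x)$. So $\log v^*$ has order $k$. Moreover, $\log P(y\mid x)-\log v^*$ lies in $[0,-\log(1-\epsilon)]$. Taking differences between $y_j$ and $y_0$ and applying Eq. (4) proves (a).

(b) Put $n=k+1$ and $Q=1/\epsilon\ge4$. We apply Lemma F.1 with
$$
t_1(0)=1,\quad t_1(1)=e^\alpha,\qquad t_i(0)=0,\quad t_i(1)=e^\alpha Q^{i-1}\quad(2\le i\le n).
$$
In each sum $S(\xi)$, the terms other than the largest add up to less than $1/(Q-1)$ times the largest. The invertibility error is therefore less than $1/Q=\epsilon$. Also $1\le S<e^\alpha Q^k/(1-\epsilon)$, which gives the required bound on $\Delta$.

To estimate $\partial\log S$, pair the contexts that differ only in $\xi_1$. If all other bits are zero, the pair contributes $\alpha$ in absolute value. If the highest nonzero bit has index $i\ge2$, the pair contributes at most
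$$
\frac{e^\alpha-1}{e^\alpha Q^{i-1}}\le\alpha Q^{1-i},
$$
and there are $2^{i-2}$ such pairs. Hence
$$
|\partial\log S|\ge\alpha\Big(1-\sum_{i\ge2}2^{i-2}Q^{1-i}\Big)=\alpha\Big(1-\frac1{Q-2}\Big)\ge\frac\alpha2.
$$
Lemma F.1 now gives the error bound $\alpha/2^{k+2}$. ∎
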